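\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\def\bC{\mathbb C}
\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\bR{\mathbb R}
\def\bX{\mathbb X}
\def\y{\mathbf y}
\def\J{\mathbf J}
\def\cB{\mathcal B}
\def\cN{\mathcal N}
\def\cW{\mathcal W}
\def\Tr{\operatorname{Tr}}
\def\dist{\operatorname{dist}}
\def\Sep{\mathrm{Sep}}
\def\ls{\lambda^{\mathrm{sep}}}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title{On unique decomposition of sample correlation matrices from large fold tensor vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a sample correlation matrix determines its samples. The $m$ samples are $k$-fold tensor products of independent uniformly distributed unit vectors in $\bC^n$, where $k\to\infty$ and $n=n(k)\ge2$ is arbitrary. We prove a sharp threshold at $m_*=n^{2k}/(2k(n-1)\log k)$. If $\limsup m/m_*<1$, then with high probability the matrix has exactly one decomposition into product projections, whatever its positive weights. If $\liminf m/m_*>1$, then with high probability it is interior to the separable cone, and every product vector occurs in some decomposition. For unit weights and $m/m_*\to b\in(0,\infty)$, the largest multiple of the identity that can be subtracted while keeping the matrix separable is $((1-b^{-1/2})_++o(1))\,m/n^k$ in probability.
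\end{abstract}

\section{Introduction}

For $n\ge2$, let $\y_\alpha^{(l)}$, $1\le\alpha\le m$, $1\le l\le k$, be independent and uniformly distributed on the unit sphere of $\bC^n$. Put $N=n^k$ and $Y_\alpha=\y_\alpha^{(1)}\otimes\cdots\otimes\y_\alpha^{(k)}\in\bC^N$. Given positive weights $\tau_1,\ldots,\tau_m$, we study
\begin{align}\label{eq-M}
M=M_{n,k,m}=\sum_{\alpha=1}^m\tau_\alpha Y_\alpha Y_\alpha^*.
\end{align}
This is the tensor sample correlation matrix of Yuan \cite{Y26} with complex Gaussian entries, the model of Corollary 1.1 there.

Work on \eqref{eq-M} and on the related covariance matrices has concentrated on the spectrum when $m/N\to c\in(0,\infty)$. The Mar\v{c}enko-Pastur law was obtained for fixed $k$ in \cite{AHH} and for $k=o(n)$ in \cite{Lyt,Y26}. Faster growth of $k$ is studied in \cite{CYY,Y24}. The limiting spectrum of $M$ in \cite{Y26} is the same as for $k=1$, so it does not show the tensor structure.

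The two motivations of \cite{Y26} lead to a question that depends on this structure. In statistics, one may ask how many observations can be summarized by their correlation matrix without losing any of them. In quantum information theory, \eqref{eq-M} is an analog of throwing balls into bins, and the classical occupation numbers tell us exactly which bins were hit. \emph{Does $M$ tell us which states were thrown?}

A \emph{decomposition} of a matrix $A$ is a finite positive measure $\pi$ on the unit product vectors, taken modulo phase, such that $A=\int YY^*\,d\pi(Y)$. The matrices that have one are called \emph{(fully) separable}. They form a closed convex cone $\Sep$. We ask whether \eqref{eq-M} is the only decomposition of $M$, with no restriction on the number of terms in a competitor.

For $k=1$, uniqueness fails as soon as $m=2$ \cite{HJW}. For $k=2$, it holds generically when $m\le n$, by Kirkpatrick \cite{Kir} and Alfsen and Shultz \cite{AS}. Further results, including multipartite ones, come from listing the product vectors in the range of $M$; see Chen and Djokovi\'c \cite{CD} and Ha and Kye \cite{HK}. That method needs $M$ to be singular, hence $m<N$. Ha and Kye also constructed a uniquely decomposable state with ten terms on $\bC^3\otimes\bC^3$.

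The closest probabilistic result that we know concerns the nuclear norm of real tensors of fixed order. Kivva and Potechin \cite{KP} proved uniqueness for a number of random terms up to the square root of the ambient dimension, within logarithmic factors. For \eqref{eq-M} the ambient dimension is $N^2$, so that scale is again $N$. A different threshold, for the separability of random induced states with $k$ fixed, was located up to logarithmic factors in \cite{ASY}.

Throughout the paper, $k\to\infty$ and $n=n(k)\ge2$ is arbitrary. This includes qubits and the regime $k=o(n)$ of \cite{Y26}. We write w.h.p.\ for ``with probability tending to one'', and set
\begin{align}\label{eq-mstar}
m_*=\frac{n^{2k}}{2k(n-1)\log k}.
\end{align}
Our main result is the following.

\begin{theorem}\label{Thm-1}
Let $k\to\infty$ and $n=n(k)\ge2$. The following hold w.h.p., simultaneously for all positive weights.
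\begin{enumerate}
\item[(i)] If $\limsup m/m_*<1$, then \eqref{eq-M} is the only decomposition of $M$.
\item[(ii)] If $\liminf m/m_*>1$, then $M$ lies in the interior of $\Sep$, and every unit product vector is an atom of some decomposition of $M$.
\end{enumerate}
\end{theorem}

Thus uniqueness survives up to $m=N^{2-o(1)}$, long after $M$ has become invertible. Each term of \eqref{eq-M} has $2k(n-1)+1$ real parameters and $M$ has $n^{2k}$. The threshold is therefore below the parameter count, by a factor of order $\log k$.

The transition also has a spectral description. Define the \emph{separable edges}
\[
\ls_-=\sup\{t:M-tI\in\Sep\},\qquad \ls_+=\inf\{t:tI-M\in\Sep\}.
\]
For $k=1$ these are the extreme eigenvalues. In general, $\ls_-$ measures how much white noise can be removed before $M$ ceases to be separable, in the spirit of the random robustness of \cite{VT}. Assume that the weights are deterministic and that
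\begin{align}\label{eq-tau}
\frac1m\sum_{\alpha=1}^m\delta_{\tau_\alpha}\to\nu\ne\delta_0\quad\text{weakly and in all moments, which are finite.}
\end{align}
Apart from $\nu\neq\delta_0$, this follows from the moment condition in \cite{Y26}.

\begin{theorem}\label{Thm-2}
Let $k\to\infty$, $n=n(k)\ge2$ and $m/m_*\to b\in(0,\infty)$, and assume \eqref{eq-tau}. If $b\,\nu((0,\infty))>1$, let $s>0$ solve $b\int\min(1,s\tau)^2d\nu(\tau)=1$. Then, in probability,
\[
\frac Nm\ls_-\to\int\tau(1-s\tau)_+\,d\nu(\tau).
\]
If $b\,\nu((0,\infty))\le1$, the limit is $0$. If in addition $n\to\infty$, then for every $b$, in probability,
\[
\frac Nm\ls_+\to\int\tau\,d\nu+\Big(\frac1b\int\tau^2d\nu\Big)^{1/2}.
\]
\end{theorem}

For unit weights the limits are $(1-b^{-1/2})_+$ and $1+b^{-1/2}$. They parallel the rescaled Mar\v{c}enko-Pastur edges $(1\pm c^{-1/2})^2$, at a much larger sample size. In the proportional regime we obtain the following.

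\begin{corollary}\label{Coro}
Let $k\to\infty$, $n=n(k)\ge2$ and $m/n^k\to c\in(0,\infty)$. Then w.h.p.\ $M$ determines all the pairs $(\tau_\alpha,Y_\alpha Y_\alpha^*)$, up to order. If $c>1$, then w.h.p.\ $M$ and all its partial transposes are positive definite, but $M-tI\notin\Sep$ for every $t>0$.
\end{corollary}

We do not treat fixed $k$ or other base distributions, and we do not give an efficient recovery algorithm.

The proofs combine several known ideas. Our kernel comes from the reconstruction formula of quantum tomography \cite{Sco}. Non-uniqueness uses a Riesz product and a truncated second moment, as for the random energy model \cite{Der}. Uniqueness uses a certificate that interpolates values and derivatives, as in \cite{CF,KP}. Random signs help to bound such certificates \cite{TBSR}. Our weights are all positive, so we create the randomness by hiding each sample among auxiliary ones. The factor $\log k$ is the metric entropy that also governs injective norms of random tensors; see \cite{DM}.

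Section \ref{sec-pre} collects estimates on the manifold of product states. Section \ref{sec-proofs} contains the proofs of the results above.

\section{Preliminaries}\label{sec-pre}

Set
\[
D=n^{2k},\qquad d=2k(n-1),\qquad L=d\log k,
\]
so that $m_*=D/L$. We repeatedly use $d\ge2k$, $\log D\le d=o(L)$ and $L=D^{o(1)}$. All estimates are for large $k$. The constants $C,c>0$ do not depend on $n$ or $k$.

Let $\bX=(\bC P^{n-1})^k$, with the product Riemannian metric built from the distance $\arccos|\la y,y'\ra|$ and with uniform probability measure $\mu$. It is homogeneous and has dimension $d$, diameter $\pi\sqrt k/2$ and nonnegative curvature. A point $x=(x^1,\ldots,x^k)$ represents a product vector $Y(x)$, and $x_\alpha$ represents $Y_\alpha$.

Let $V$ be the space of functions $x\mapsto Y(x)^*AY(x)$ with $A$ Hermitian. Such a function has integral $\Tr A/N$. Put $\cW=\{W\in V:W\ge0,\ \int W\,d\mu=1\}$. The nonnegative elements of $V$ form the dual cone of $\Sep$, so
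\begin{align}\label{eq-dual}
\frac Nm\ls_-=\min_{W\in\cW}\frac1m\sum_\alpha\tau_\alpha W(x_\alpha),\qquad
\frac Nm\ls_+=\max_{W\in\cW}\frac1m\sum_\alpha\tau_\alpha W(x_\alpha).
\end{align}

Identify the Hermitian $N\times N$ matrices, under the Hilbert-Schmidt product, with $\bR^D$. We write $|\cdot|$ for Euclidean norms. Define
\[
\psi(y)=\sqrt{\tfrac{n+1}n}\big(yy^*-\tfrac1nI\big)+n^{-3/2}I,\qquad \phi(x)=\psi(x^1)\otimes\cdots\otimes\psi(x^k).
\]
Then $\phi(x)$ is a unit vector, and it is the image of $Y(x)Y(x)^*$ under a fixed invertible linear map. Hence $V=\{\la w,\phi(\cdot)\ra:w\in\bR^D\}$. Moreover,
\[
\kappa(x,y):=\la\phi(x),\phi(y)\ra=\prod_{l=1}^k\kappa_l,\qquad
\kappa_l=\frac{(n+1)|\la x^l,y^l\ra|^2-1}n.
\]
Both $\kappa_l$ and $\kappa$ lie in $[-1/n,1]$. The scalar and traceless parts of $\psi(y)$ have squared norms $1/n^2$ and $(n^2-1)/n^2$. By unitary invariance, $\int\phi\phi^Td\mu=I/D$. Thus, for $f=\la w,\phi\ra$,
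\begin{align}\label{eq-repr}
\int f^2d\mu=\frac{|w|^2}D,\qquad \int\kappa(x,y)f(y)\,d\mu(y)=\frac{f(x)}D.
\end{align}

The vector $\phi(x)$ and its first derivatives span a space of dimension $d+1$. An orthonormal basis consists of $\phi(x)$ and the tensors in which one factor $\psi(x^l)$ is replaced by a member of an orthonormal basis of $\{x^lv^*+v(x^l)^*:v\perp x^l\}$. Let $J_x:\bR^{d+1}\to\bR^D$ have these columns, with $J_xe_0=\phi(x)$. By $J$ we denote the random version, obtained by applying a Haar element of $U(n)^k$ to a fixed $J_o$.

\begin{lemma}\label{Lem-sym}
For a deterministic symmetric operator $A$ on $\bR^D$, the matrix $\bE J^*AJ$ is diagonal. If $A\ge0$, its entries are at most $2\Tr A/D$. In particular, $\bE|J^*u|^2\le2(d+1)|u|^2/D$. If $A$ commutes with $U(n)^k$, then $J^*AJ$ is not random.
\end{lemma}

\begin{proof}
The last claim is clear. By averaging we may assume that $A$ commutes with the group. Choosing the scalar or the traceless part in each factor splits $\bR^D$ into $2^k$ inequivalent absolutely irreducible subspaces, and $A$ is scalar on each. The projections of two distinct columns of $J_o$ on any of these subspaces are orthogonal. The projection of one column on a subspace $E$ has squared norm at most $\frac{n^2}{n^2-1}\dim E/D\le2\dim E/D$.
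\end{proof}

Put $p(s)=\sup_{|u|\le1}\bP(|J^*u|>s)$. Note that $\mu\{y:|\kappa(x,y)|>s\}\le p(s)$.

\begin{lemma}\label{Lem-tail}
Fix $A\ge1$. Then:
\begin{enumerate}
\item[(a)] $p(D^{-\delta})\le D^{-A}$ for some $\delta=\delta(A)>0$;
\item[(b)] $p(k^{-2}/2)\le e^{-L/5}$;
\item[(c)] $p(j^{-2}/2)\le D^{-A}e^{-AL/j}$ for all $k\le j\le d^2$;
\item[(d)] $\mu\{y:|\kappa(x,y)|>1/10\}\le e^{-L/2+O(d)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B_q=\binom{n+q-1}q\le n^q$. The $q$-th moment of $|\la x^l,y^l\ra|^2$ is $1/B_q$, and $|\kappa_l|\le\max(|\la x^l,y^l\ra|^2,1/n)$. Hence $\bE|\kappa_l|^q\le2/B_q$. For $q=k(n-1)$ we have $B_q\ge k^{n-1}$, and Markov's inequality gives (d).

Let $|u|\le1$ and $0<s\le1$. Suppose that $z_1,\ldots,z_h$ satisfy $|J_{z_i}^*u|>s$ and $\|J_{z_i}^*J_{z_j}\|\le s^2/2$ for $i\ne j$. Pairing $u$ with the sum of its $h$ normalized projections gives $h^2s^2<h+h^2s^2/2$, so $h<2/s^2$. Taking a maximal family, we cover $\{x:|J_x^*u|>s\}$ by at most $2/s^2$ sets of the form $\{x:\|J_z^*J_x\|>s^2/2\}$. Splitting the columns into their $k+1$ natural blocks shows that
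\[
\|J_z^*J_x\|\le(k+1)\max_{l<l'}\prod_{i\ne l,l'}|\kappa_i|.
\]
Therefore, for every integer $q\ge1$,
\begin{align}\label{eq-tail}
p(s)\le(4k/s^2)^{q+2}(2/B_q)^{k-2}.
\end{align}
For (a), fix $q$ such that $B_q\ge2n^{4A+8}$ for all $n\ge2$, and take $\delta=1/(2q+4)$. For (b), take $q=(n-1)\lceil\sqrt k\rceil$. Then $B_q\ge k^{(n-1)/2}$, and the right side of \eqref{eq-tail} is at most $e^{-L/4+o(L)}$.

For (c), part (a) gives $p(j^{-2}/2)\le D^{-2A}$. If $n<\sqrt j$, then $L/j\le2\sqrt k\log k\le\log D$, and we are done. Otherwise take $q=\lceil n/\sqrt j\rceil$, so that $B_q\ge(n/q)^q\ge(\sqrt j/2)^q$. Then \eqref{eq-tail} gives
\[
p(j^{-2}/2)\le j^{18q-q(k-2)/3}\le e^{-L/(8\sqrt j)}\le e^{-2AL/j}.
\]
Take the geometric mean of the two bounds.
\end{proof}

An \emph{$\eta$-net} will mean a maximal $\eta$-separated subset of $\bX$. Geodesics have unit speed.

\begin{lemma}\label{Lem-geo}
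\begin{enumerate}
\item[(a)] For $0<\eta<1$, an $\eta$-net has at most $(\pi\sqrt k/\eta)^d$ points, and at most $(1+2R/\eta)^d$ points in any ball of radius $R$.
\item[(b)] We have $|\kappa(x,y)|\le e^{-\dist(x,y)^2/5}$ and $|J_y^*\phi(x)|\le\omega(\dist(x,y))$, where $\omega$ decreases to $0$ and does not depend on $n,k$.
\item[(c)] For a geodesic $\gamma$, we have $|(\phi\circ\gamma)^{(j)}|\le C$ for $0\le j\le3$, and $|(f\circ\gamma)^{(j)}|\le(2\sqrt k)^j\|f\|_\infty$ for all $j$ and all $f\in V$.
\item[(d)] At most $D$ independent uniform points are w.h.p.\ $k^{1/4}$-separated.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the Bishop-Gromov theorem, the volume of a ball of radius $r$, divided by $r^d$, is nonincreasing in $r$. Apply this to the disjoint balls of radius $\eta/2$ around the net.

(b) Let $\theta_l$ be the distance in the $l$-th factor. Then $1-|\kappa_l|\ge\frac12\sin^2\theta_l\ge\theta_l^2/5$, which gives the first bound. With $S=\sum_l(1-\kappa_l^2)\ge\dist(x,y)^2/5$,
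\[
|J_y^*\phi(x)|^2\le\prod_l\kappa_l^2+\sum_l(1-\kappa_l^2)\prod_{i\ne l}\kappa_i^2\le(1+S)e^{1-S}.
\]

(c) Let $\theta_l$ now be the speeds of $\gamma$ in the factors, so $\sum\theta_l^2=1$. Then
\[
\kappa(\gamma(s),\gamma(s'))=\prod_l\Big(\frac{n-1}{2n}+\frac{n+1}{2n}\cos\big(2\theta_l(s-s')\big)\Big)=\bE e^{i(s-s')Z},
\]
where $Z=2\sum\theta_l\epsilon_l$ and the $\epsilon_l\in\{0,\pm1\}$ are independent and symmetric. Hence $|(\phi\circ\gamma)^{(j)}|^2=\bE Z^{2j}\le C$. Also, $f\circ\gamma$ is a trigonometric sum with frequencies at most $2\sum\theta_l\le2\sqrt k$, and Bernstein's inequality for derivatives applies.

(d) If two points are within $k^{1/4}$, then $\sin^2\theta_l\le2/\sqrt k$ in at least $k/2$ factors. Since $\bP(\sin^2\theta_l\le s)=s^{n-1}$, this has probability at most $e^{-L/8+O(d)}=o(D^{-2})$.
\end{proof}

\begin{lemma}\label{Lem-L2}
Let $\Gamma=(2n/(n+1))^k$. Then $\int W^2d\mu\le\Gamma$ for all $W\in\cW$, and $\Gamma D\int|\kappa(x,y)|^3d\mu(y)\le D^{-c}$.
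\end{lemma}

\begin{proof}
For an $n\times n$ matrix $A\ge0$ and a uniform unit vector $\y$,
\[
\bE(\y^*A\y)^2=\frac{\Tr A^2+(\Tr A)^2}{n(n+1)}\le\frac{2n}{n+1}(\bE\,\y^*A\y)^2.
\]
Applying this in one factor after another gives the first claim.

For $Z=n\kappa_1$, the moments $1/B_q$ give $\bE Z^3=(2n+1)/(n+2)$. The density of $|\la x^1,y^1\ra|^2$ is at most $n-1$, so $\bE Z_-^3\le(n-1)/(4(n+1))$. The quantity in the second claim is the $k$-th power of
\[
\frac{2\,\bE|Z|^3}{n+1}\le\frac2{n+1}\Big(\frac{2n+1}{n+2}+\frac{n-1}{2(n+1)}\Big)\le\min\Big(\frac{17}{18},\frac5{n+1}\Big)\le n^{-2c}.\qedhere
\]
\end{proof}

\section{Proofs}\label{sec-proofs}

In view of \eqref{eq-dual}, we study the values that a function in $\cW$ can take at the samples. Proposition \ref{Prop-upper} restricts these values. Proposition \ref{Prop-interp} constructs functions which show that the restriction is sharp.

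\begin{proposition}\label{Prop-upper}
Let $m/m_*\to b\in(0,\infty)$. Let $a_\alpha$ be deterministic real numbers with $\max|a_\alpha|\le D^{o(1)}$ and $m^{-1}\sum a_\alpha^2\to\sigma^2\in(0,\infty)$. Then for every $\eta>0$, w.h.p.,
\[
\sup_{W\in\cW}\Big|\frac1m\sum_\alpha a_\alpha(W(x_\alpha)-1)\Big|\le\frac\sigma{\sqrt b}+\eta.
\]
\end{proposition}

\begin{proof}
Fix $\varepsilon\in(0,1)$. Define $\lambda>0$ by $\lambda^2\sum a_\alpha^2=(1-\varepsilon)LD$. Then $\lambda=O(L)$ and $\lambda m/D\to\sqrt{(1-\varepsilon)b}/\sigma$. Choose $t=D^{-\delta}$ with $p(t)\le D^{-20}$. Let $h(x,y)$ be $\kappa(x,y)\mathbf 1_{|\kappa(x,y)|\le t}$ minus its mean in $y$, which does not depend on $x$. By \eqref{eq-repr},
\begin{align}\label{eq-h}
\begin{gathered}
\|h(x,\cdot)-\kappa(x,\cdot)+D^{-1}\|_{L^2(\mu)}\le D^{-10},\\
\int h(x,z)h(y,z)\,d\mu(z)=\frac{\kappa(x,y)}D+O(D^{-2}).
\end{gathered}
\end{align}
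Put
\[
Z(x)=\prod_\alpha\big(1+\lambda a_\alpha h(x_\alpha,x)\big),\qquad S(x)=\lambda\sum_\alpha a_\alpha h(x_\alpha,x).
\]
Since $\lambda a_\alpha h=o(1)$ uniformly, we have $Z>0$ and $|1+S|\le D$. Also $\bE Z(x)=1$. Split $Z=Z^\le+Z^>$ according to whether $Z\le e^{(1-\varepsilon/2)L/2}$, and let $\rho=Z^\le-1-S$. We abbreviate $\kappa=\kappa(x,y)$.

\medskip\noindent{\bf Step 1.} We show that the truncation is negligible. Let $q=\varepsilon/4$. Expanding each factor to second order, and using independence and \eqref{eq-h}, gives
\begin{align*}
\bE Z(x)^{1+q}&\le e^{q(1+q)(1-\varepsilon)L/2+o(L)},\\
\bE Z(x)^{1+q}Z(y)&\le e^{q(1+q)(1-\varepsilon)L/2+2L|\kappa|+o(L)}.
\end{align*}
Since $Z^>\le e^{-q(1-\varepsilon/2)L/2}Z^{1+q}$, it follows that for $|\kappa|\le1/L$,
\begin{align}\label{eq-trunc}
\bE Z^>(x)+\bE Z^>(x)Z(y)\le e^{-\varepsilon^2L/32+o(L)}\le D^{-4}.
\end{align}

\medskip\noindent{\bf Step 2.} We prove that
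\begin{align}\label{eq-second}
\bE\Big|\int\rho\phi\,d\mu\Big|^2=\iint\kappa\,\bE[\rho(x)\rho(y)]\,d\mu\,d\mu\le CL^2\Big(\iint|\kappa|^3d\mu\,d\mu+D^{-2}\Big).
\end{align}
We divide the double integral into three regions.

On $\{|\kappa|>1/10\}$, use $\bE\rho(x)^2\le2e^{(1-\varepsilon/2)L/2}+2D^2$. By Lemma \ref{Lem-tail}(d), the contribution is at most $e^{-\varepsilon L/4+O(d)}\le D^{-2}$.

On $\{1/L<|\kappa|\le1/10\}$, use $|\rho|\le Z+D$ and $\bE Z(x)Z(y)\le e^{L|\kappa|+1}$. By Lemma \ref{Lem-tail}(b), the integral of $e^{L|\kappa|}$ over $\{k^{-2}<|\kappa|\le1/10\}$ is at most $e^{-L/10}$. By Lemma \ref{Lem-tail}(c), its integral over $\{(j+1)^{-2}<|\kappa|\le j^{-2}\}$ is at most $D^{-6}$ for each $k\le j\le\sqrt L$. So this region contributes $O(D^{-2})$.

On $\{|\kappa|\le1/L\}$, \eqref{eq-trunc} lets us replace $\rho$ by $\rho_0=Z-1-S$, at a cost $O(D^{-2})$. With $z_\alpha=\lambda^2a_\alpha^2\int h(x,\cdot)h(y,\cdot)\,d\mu$, we have exactly
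\[
\bE\rho_0(x)\rho_0(y)=\prod_\alpha(1+z_\alpha)-1-\sum_\alpha z_\alpha.
\]
As $\sum|z_\alpha|\le L(|\kappa|+C/D)\le2$, this is $O(L^2(\kappa^2+D^{-2}))$. Thus \eqref{eq-second} holds.

\medskip\noindent{\bf Step 3.} Every $W=\la w,\phi\ra\in\cW$ has $|w|^2\le\Gamma D$. By \eqref{eq-second} and Lemma \ref{Lem-L2},
\[
\bE\sup_{W\in\cW}\Big|\int\rho W\,d\mu\Big|^2\le CL^2\big(D^{-c}+\Gamma/D\big)\to0.
\]
Together with \eqref{eq-repr} and \eqref{eq-h}, this gives
\[
0\le\int Z^\le W\,d\mu=1+\frac\lambda D\sum_\alpha a_\alpha(W(x_\alpha)-1)+o(1)
\]
in probability, uniformly in $W\in\cW$. Apply the same argument to $-a_\alpha$, and choose $\varepsilon$ small.
\end{proof}

The construction needs three lemmas. For $F\in C_c^\infty(\bR)$, write $F(x)=\int e^{isx}\widehat F(s)\,ds$ and $\|F\|_*=\int(1+s^2)|\widehat F(s)|\,ds$.

\begin{lemma}\label{Lem-conc}
There is $\delta_1>0$ with the following property. Let $K$ be a sum of at most $D$ independent copies of $JJ^*$, and let $J,J'$ be two further independent copies of $J$. For each real $F\in C_c^\infty(\bR)$, with probability at least $1-D^{-9}$, all entries of $J^*(F(K)-\bE F(K))J$ and of $J^*F(K)J'$ have modulus at most $D^{-\delta_1}\|F\|_*$.
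\end{lemma}

\begin{proof}
Assume $\|F\|_*=1$, and choose $\delta_0\in(0,1)$ with $p(D^{-\delta_0})\le D^{-13}$. The claim about $J^*F(K)J'$ follows by conditioning on $K$ and $J'$.

Fix unit vectors $u,v$. Let $Q$ be one summand of $K$ and $K'=K-Q$. Two applications of Duhamel's formula bound $|\la u,(e^{isK}-e^{isK'})v\ra|$ by an integral of $|Qe^{is_1K'}u|\,|Qe^{is_2K'}v|$ over $(s_1,s_2)$, against a deterministic measure of mass $|s|+s^2/2\le1+s^2$. By the Minkowski and Cauchy-Schwarz inequalities, $\Delta=\la u,(F(K)-F(K'))v\ra$ satisfies
\[
\bE_Q|\Delta|^q\le\sup_{|z|=1}\bE|J^*z|^{2q},\qquad q\ge1.
\]
Here real $z$ suffice, by splitting into real and imaginary parts. By Lemma \ref{Lem-sym} and the choice of $\delta_0$, the right side is at most $D^{-1-\delta_0}$ for $q=2$, and at most $2D^{-13}$ for $q=24/\delta_0$.

The Doob martingale differences $\xi_\alpha$ of $\la u,F(K)v\ra$ are differences of conditional expectations of the corresponding $\Delta$. For $q=24/\delta_0$, the Burkholder-Rosenthal inequality \cite{Bur} gives
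\[
\bE\Big|\sum\xi_\alpha\Big|^q\le C_q\,\bE\Big(\sum\bE[\xi_\alpha^2\mid\mathcal F_{\alpha-1}]\Big)^{q/2}+C_q\sum\bE|\xi_\alpha|^q\le CD^{-12}.
\]
Apply Markov's inequality with $\delta_1=1/q$, conditionally on $J$, to each pair of columns of $J$.
\end{proof}

For the next two lemmas, let $J_1,\ldots,J_{\bar m}$ be independent copies of $J$, and suppose that
\begin{align}\label{eq-varrho}
\varrho:=\bar m(d+1)/D\to0,\qquad \varrho\ge D^{-o(1)}.
\end{align}
Put $\J=(J_1,\ldots,J_{\bar m})$ and $G=\J^*\J$. Let $\Pi$ be the projection on the range of $\J$. For a set $T$ of indices, let $\J_T=(J_\alpha)_{\alpha\in T}$, and let $\Pi^{(T)}$ project on the span of the ranges of the other $J_\alpha$. When $G$ is invertible, the Schur complement formula reads
\begin{align}\label{eq-Schur}
S_T:=\J_T^*(I-\Pi^{(T)})\J_T=\big((G^{-1})_{TT}\big)^{-1}.
\end{align}

\begin{lemma}\label{Lem-Gram}
There is $\delta>0$ such that the following event $\Omega$ holds w.h.p.: $\|G-I\|\le C\sqrt\varrho$, and all off-diagonal entries of $G^{-1}$ have modulus at most $D^{-4\delta}$.
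\end{lemma}

\begin{proof}
{\bf Step 1.} We set up an induction for the norm bound. Let $G_i$ be the Gram matrix of the first $i$ blocks, and define
\[
\cN(t)=\max_{i\le\bar m}\frac1D\,\bE\sum_{\lambda\in\operatorname{spec}G_i}(1+\lambda)\mathbf 1_{|\lambda-1|>t}\le2\varrho.
\]
Let $t_0=C_0\sqrt\varrho$ with $C_0$ large, $\Delta_j=t_0/(j+1)^2$ and $t_{j+1}=t_j+\Delta_j$. Thus $t_j<3t_0<1$. We claim that
\begin{align}\label{eq-ind}
\cN(t_j)\le2\varrho\,2^{-j},\qquad 0\le j\le\lceil2\log_2D\rceil.
\end{align}
At the last index, this shows that the expected number of eigenvalues of $G$ with $|\lambda-1|>3t_0$ tends to zero.

Assume \eqref{eq-ind} up to $j$. In any $G_i$, single out a block $\alpha$ and write
\[
G_i-I=\begin{pmatrix}0&B^*\\B&H\end{pmatrix},\qquad B=\J'^*J_\alpha,\quad H=\J'^*\J'-I,
\]
where $\J'$ consists of the remaining blocks. Put $K=\J'\J'^*$.

Choose smooth functions $h_l:\bR\to[0,1]$ supported in $[-2,2]$ as follows. The function $h_{-1}$ is fixed and equals $1$ on $[-1,1]$. For $l\ge0$, the function $h_l$ vanishes for $|s|\le t_l$, equals $1$ for $t_{l+1}\le|s|\le1$, and has $r$-th derivative $O_r(\Delta_l^{-r})$. Then
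\[
h(s):=\sum_{l=-1}^{j-1}\frac{h_l(s)}{\Delta_{l+2}}\ge\frac1{t_{j+1}-|s|}\qquad\text{for }|s|\le t_j.
\]
The function $F(\lambda)=\lambda h(\lambda-1)$ satisfies $\|F\|_*\le D^{o(1)}$ and $B^*h(H)B=J_\alpha^*F(K)J_\alpha$. By the induction hypothesis,
\[
\frac1D\bE\Tr F(K)\le\frac{C\varrho}{t_0}\sum_{l\ge-1}(l+3)^22^{-l}\le\frac{C\varrho}{t_0}.
\]
The operator $\bE F(K)$ is positive semidefinite and commutes with $U(n)^k$. For $C_0$ large, Lemmas \ref{Lem-sym} and \ref{Lem-conc} therefore give
\begin{align}\label{eq-good}
\|B^*h(H)B\|\le t_0/2
\end{align}
with probability at least $1-D^{-9}$.

\medskip\noindent{\bf Step 2.} We close the induction. Let $P$ be the spectral projection of $H$ on $\{|s|>t_j\}$. An eigenvector $(v_\alpha,v')$ of $G_i-I$ with eigenvalue $z$, where $|z|>t_{j+1}$, satisfies
\[
\big(z-B^*(z-H)^{-1}(I-P)B\big)v_\alpha=B^*Pv'.
\]
Under \eqref{eq-good}, the subtracted matrix has norm at most $|z|/2$. Hence $(2+z)|v_\alpha|^2\le12t_0^{-2}|B^*Pv'|^2$. Summing over an orthonormal family of such eigenvectors gives at most $12t_0^{-2}\Tr B^*PB$. By Lemma \ref{Lem-sym}, $\bE\Tr B^*PB\le2(d+1)\cN(t_j)$.

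If \eqref{eq-good} fails, the same sum is at most $\Tr(I+G_i)_{\alpha\alpha}=2(d+1)$. Summing over $\alpha$, we obtain
\[
\cN(t_{j+1})\le24C_0^{-2}\cN(t_j)+2\varrho D^{-9}.
\]
This proves \eqref{eq-ind} when $C_0\ge10$.

\medskip\noindent{\bf Step 3.} We bound the entries of $G^{-1}$. Fix a smooth $F$ supported in $(-1/2,1/2)$ with $F(0)=1$. If $\|G-I\|\le1/2$, then $I-\Pi^{(T)}=F(\sum_{\alpha\notin T}J_\alpha J_\alpha^*)$. By Lemmas \ref{Lem-sym} and \ref{Lem-conc} and a union bound, w.h.p.\ all off-diagonal entries of all $S_T$ with $|T|=2$ are $O(D^{-\delta_1})$. Also $\|S_T-I\|=o(1)$. By \eqref{eq-Schur}, the off-diagonal entries of $G^{-1}$ are $O(dD^{-\delta_1})$.
\end{proof}

Decrease $\delta$ so that $t=D^{-\delta}$ satisfies $p(t/2)\le D^{-10}$. On $\Omega$, for $|u|\le1$, let $c=G^{-1}\J^*u$, with blocks $c_\alpha\in\bR^{d+1}$. Put $\ell_\alpha(u)=\la e_0,c_\alpha\ra$. Since $\|G^{-1}-I\|=o(1)$, we have, uniformly in $u$ and $\alpha$,
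\begin{align}\label{eq-ell}
\ell_\alpha(u)=\la J_\alpha e_0,u\ra+o(1).
\end{align}
The next lemma says that these coefficients consist of boundedly many large ones, a part with negligible absolute sum, and a flat part with sharp Euclidean norm.

\begin{lemma}\label{Lem-coef}
Fix $A\ge1$, $\theta\in(0,1]$ and $a_*>0$, and let $a_\alpha\in[0,a_*]$ be deterministic. For each deterministic $u$ with $|u|\le1$, the following holds on $\Omega$, outside an event of probability at most $e^{-AL}$. There are index sets $\cB_0\subset\cB$, determined by $u$ and $\J$, such that
\[
|\cB_0|\le C_A,\qquad \sum_{\alpha\in\cB\setminus\cB_0}|\ell_\alpha(u)|\le\frac6k,\qquad \max_{\alpha\notin\cB}|\ell_\alpha(u)|\le2t.
\]
Moreover, if $\max_\alpha|J_\alpha^*u|\le\theta$, then
\begin{align}\label{eq-flat}
\Big(\sum_{\alpha\notin\cB}a_\alpha^2\ell_\alpha(u)^2\Big)^{1/2}\le\Big(\frac1D\sum_\alpha a_\alpha^2\Big)^{1/2}+C_Aa_*\theta\Big(\frac{\bar m}D\Big)^{1/2}.
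\end{align}
The constant $C_A$ depends only on $A$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the diagonal part of $G^{-1}$, and $\tilde c=\Lambda^{-1}c$. On $\Omega$, we have $\|\Lambda-I\|=o(1)$, $|\tilde c-\J^*u|=o(1)$ and $|\tilde c|\le2$. Put $u_T=u-\Pi^{(T)}u$. Since $\Pi u=\J c$, we have $S_Tc_T=\J_T^*u_T$. For $|T|\le d^2$, \eqref{eq-Schur} and Lemma \ref{Lem-Gram} give $\|S_T-\Lambda_{TT}^{-1}\|\le Cd^3t^4$. Hence
\begin{align}\label{eq-dec}
|\tilde c_\alpha-J_\alpha^*u_T|\le t^2\max_{\beta\in T}|\tilde c_\beta|,\qquad\alpha\in T.
\end{align}
The vectors $u_T$ and $\Pi^{(T)}u$ have norm at most $1$ and are independent of $\J_T$. Below we discard $O(d^2)$ events, each of probability at most $e^{-(A+1)L}$.

\medskip\noindent{\bf Step 1.} We treat the large coefficients. For $s\ge t$ and $j\le d^2$, \eqref{eq-dec} and a union bound over $T$ give
\[
\bP\big(\Omega,\ \#\{\alpha:|\tilde c_\alpha|>s\}\ge j\big)\le(\bar m\,p(s/2))^j.
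\]
Let $j_0=\lceil6(A+1)\rceil$. We use this bound with $(s,j)=(k^{-2},j_0)$, with $(s,j)=(j^{-2},j)$ for $k\le j\le d^2$, and with $(s,j)=(t,d^2)$. By Lemma \ref{Lem-tail}, each bound is at most $e^{-(A+1)L}$.

Set $\cB=\{\alpha:|\tilde c_\alpha|>t\}$ and $\cB_0=\{\alpha:|\tilde c_\alpha|>k^{-2}\}$. Outside the events above, $|\cB_0|<j_0$ and
\[
\sum_{\alpha\in\cB\setminus\cB_0}|\tilde c_\alpha|\le k\cdot k^{-2}+\sum_{j\ge k}j^{-2}\le\frac3k.
\]
This gives the first three claims.

\medskip\noindent{\bf Step 2.} We record an elementary bound. Suppose that $0\le Z_\alpha\le z$ and $\bE\prod_{\alpha\in T}Z_\alpha\le\prod_{\alpha\in T}\sigma_\alpha$ whenever $|T|=d^2$. The sum of these products over ordered $d^2$-tuples of distinct indices is at least $(\sum Z_\alpha-d^2z)_+^{d^2}$. By Markov's inequality,
\begin{align}\label{eq-fact}
\sum_\alpha Z_\alpha\le(1+d^{-1/2})\sum_\alpha\sigma_\alpha+d^2z
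\end{align}
outside an event of probability $(1+d^{-1/2})^{-d^2}\le e^{-(A+1)L}$. We shall always have $z=O(t^2)$, so that $d^2z=o(\bar m/D)$ by \eqref{eq-varrho}.

\medskip\noindent{\bf Step 3.} We treat the flat part. For $1\le i\le1/\delta$, let $I_i=\{\alpha:t^{i+1}<|\tilde c_\alpha|\le t^i\}$. The indices outside $\cB$ and these sets contribute at most $1/D$ to $|\tilde c|^2$. If $T\subset I_i$ and $|T|=d^2$, then the error in \eqref{eq-dec} is at most $t|\tilde c_\alpha|$.

First apply \eqref{eq-fact} to $Z_\alpha=|\tilde c_\alpha|^2\mathbf 1_{\Omega,\,\alpha\in I_i}$. Since $|\tilde c_\alpha|\le2|J_\alpha^*u_T|$, we may take $\sigma_\alpha=8(d+1)/D$. It follows that $\sum_{\alpha\notin\cB}|\tilde c_\alpha|^2=O(\varrho)=o(1)$. If $\max|J_\alpha^*u|\le\theta$, then Step 1 yields
\[
|\Pi u|\le2|\tilde c|\le\theta':=3\sqrt{j_0}\,\theta.
\]

Next, write $\phi_\alpha=J_\alpha e_0$ and define
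\[
X_\alpha=\min\Big\{t,\ \big(|\la e_0,\tilde c_\alpha\ra-\la\phi_\alpha,u\ra|-t|\tilde c_\alpha|\big)_+\Big\}.
\]
For $\alpha\in T\subset I_i$ as above, \eqref{eq-dec} gives $X_\alpha\le|\la\phi_\alpha,\Pi^{(T)}u\ra|$. Also $|\Pi^{(T)}u|\le|\Pi u|$. By \eqref{eq-repr}, we can apply \eqref{eq-fact} to
\[
Z_\alpha=X_\alpha^2\mathbf 1_{\Omega,\ \alpha\in I_i,\ |\Pi u|\le\theta'},\qquad \sigma_\alpha=\theta'^2/D.
\]
We also apply it to the independent variables $Z_\alpha=a_\alpha^2\min(t^2,\la\phi_\alpha,u\ra^2)$, with $\sigma_\alpha=a_\alpha^2/D$. Finally, for $\alpha\notin\cB$,
\[
|\ell_\alpha(u)|\le(1+o(1))\big(\min(t,|\la\phi_\alpha,u\ra|)+X_\alpha+t|\tilde c_\alpha|\big).
\]
The triangle inequality gives \eqref{eq-flat}, because the remaining errors are $o((\bar m/D)^{1/2})$ and $\theta$ is fixed.
\end{proof}

We can now build the interpolating function.

\begin{proposition}\label{Prop-interp}
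Let $m/m_*\to b\in(0,\infty)$. Let $a_\alpha\in[0,a_*]$ be deterministic, with $a_*$ fixed and $m^{-1}\sum a_\alpha^2\to\sigma^2$. There is $C=C(b,a_*)$ with the following property. For every $\eta>0$ there is $R\ge1$ such that, w.h.p., the $\phi(x_\alpha)$ are linearly independent and some $f\in V$ satisfies:
\begin{enumerate}
\item[(i)] $f(x_\alpha)=a_\alpha$ and $\nabla f(x_\alpha)=0$ for all $\alpha$, and $\int f^2d\mu=o(1)$;
\item[(ii)] $|(f\circ\gamma)^{(j)}|\le C$ for all geodesics $\gamma$ and $0\le j\le3$;
\item[(iii)] $|f-a_\alpha\kappa(x_\alpha,\cdot)|\le\eta$ on the ball $B(x_\alpha,R)$, for all $\alpha$;
\item[(iv)] $|f|\le\sigma\sqrt b+\eta$ outside these balls.
\end{enumerate}
\end{proposition}

\begin{proof}
{\bf Step 1.} We define $f$. Let $r=\lfloor\sqrt{\log k}\rfloor$. Take $\bar m=rm$ independent copies $J_\beta$ of $J$, and call their base points $z_\beta$ the \emph{nodes}. Then \eqref{eq-varrho} holds. We work on $\Omega$ and on the event that the nodes are $k^{1/4}$-separated.

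Divide the indices into $m$ fixed groups of size $r$. Select one node uniformly from each group, independently of everything else. The selected nodes are independent and uniform, so we may take them as $x_1,\ldots,x_m$. For $\beta$ in group $\alpha$, put $\zeta_\beta=a_\alpha$ if $z_\beta$ is selected, and $\zeta_\beta=-a_\alpha/(r-1)$ otherwise. Define
\[
w=\J G^{-1}(\zeta_\beta e_0)_\beta,\qquad f=\la w,\phi\ra.
\]
Then $J_\beta^*w=\zeta_\beta e_0$ and $|w|^2\le Cm$. This gives (i). Linear independence follows from the invertibility of $G$. Moreover,
\[
\la w,u\ra=\sum_\beta\zeta_\beta\ell_\beta(u).
\]

We use Lemma \ref{Lem-coef} with $A=50$, giving the weight $a_\alpha$ to every node in group $\alpha$. Let $\Xi(u)=\sum_{\beta\notin\cB}\zeta_\beta\ell_\beta(u)$. Given $\J$, the contributions of the groups to $\Xi(u)$ are independent, centered and bounded by $4a_*t$. Group $\alpha$ has variance at most $r(r-1)^{-2}a_\alpha^2\sum\ell_\beta(u)^2$, where the sum is over its indices outside $\cB$. Recall that $m/D=(b+o(1))/L$ and $tL\to0$. When \eqref{eq-flat} holds, Bernstein's concentration inequality gives, for fixed $s>0$,
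\begin{align}\label{eq-Bern}
\bP\big(|\Xi(u)|>s\mid\J\big)\le2\exp\Big(-\frac{(1-o(1))s^2L}{2b(\sigma+C_Aa_*\theta)^2}\Big).
\end{align}
The choice $\theta=1$ is always allowed, and the indices in $\cB$ contribute $O(1)$. Hence, for any deterministic list of at most $e^{45L}$ vectors in the unit ball, w.h.p.\ $|\la w,u\ra|\le C$ for all of them.

\medskip\noindent{\bf Step 2.} We prove (ii). Fix a $k^{-10}$-net. Label each geodesic by net points nearest to $\gamma(ik^{-3})$, for $i=0,1,2,3$. By Lemma \ref{Lem-geo}(a), there are at most $e^{42L+O(d)}$ labels. Choose one geodesic for each label that occurs. Step 1 and Lemma \ref{Lem-geo}(c) show that w.h.p.\ $|(f\circ\gamma)^{(j)}(0)|\le C$ for all chosen geodesics and all $j\le3$.

By Lemma \ref{Lem-geo}(c), these derivatives differ from the forward difference quotients with step $k^{-3}$ by $O(k^{-1})\|f\|_\infty$. For two geodesics with the same label, the quotients differ by $O(k^9\cdot k^{-10}\sqrt k)\|f\|_\infty$. Thus
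\[
\sup_{\gamma,\,0\le j\le3}|(f\circ\gamma)^{(j)}(0)|\le C+o(1)\|f\|_\infty.
\]
The left side is at least $\|f\|_\infty$, and (ii) follows.

\medskip\noindent{\bf Step 3.} We prove (iii) and (iv). Fix small $\theta,\eta_1>0$, and choose $R\ge1$ with $\omega(R)\le\theta$. Take a deterministic $\eta_1$-net. It has at most $e^{L/2+O(d)}$ points. W.h.p., the conclusion of Lemma \ref{Lem-coef} holds for $u=\phi(x)$ at all of them, both with $\theta$ and with $1$ in its place.

Let $x$ be a net point and $z_\beta$ a nearest node. By separation and Lemma \ref{Lem-geo}(b), $\kappa(z_{\beta'},x)=o(1)$ uniformly in $\beta'\ne\beta$. By \eqref{eq-ell}, the same holds for $\beta$ unless $\beta\in\cB_0$. Since $|\cB_0|$ is bounded, \eqref{eq-ell} and Lemma \ref{Lem-coef} give
\begin{align}\label{eq-f}
f(x)=\zeta_\beta\kappa(z_\beta,x)+\Xi(\phi(x))+o(1).
\end{align}

The net points within distance $R+1$ of some node are determined by $\J$. By Lemma \ref{Lem-geo}(a), there are only $e^{O(d)}=e^{o(L)}$ of them. So \eqref{eq-Bern}, with $1$ in place of $\theta$, gives w.h.p.\ $|\Xi|\le\eta_1$ at all these points.

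At every other net point, $\max_\beta|J_\beta^*\phi(x)|\le\theta$. For $s=\sqrt b(\sigma+C_Aa_*\theta)+\eta_1$, the bound \eqref{eq-Bern} is at most $e^{-(1/2+c')L}$ for some $c'>0$. A union bound and \eqref{eq-f} give w.h.p.\ $|f|\le\sigma\sqrt b+O(\theta+\eta_1)$ at all these points.

By (ii) and Lemma \ref{Lem-geo}(c), both $f$ and $\kappa(z_\beta,\cdot)$ are $C$-Lipschitz. Passing from the net to $\bX$ therefore costs $O(\eta_1)$. This proves (iii). It also proves (iv), because $\zeta_\beta=o(1)$ at unselected nodes and $|\kappa(z_\beta,\cdot)|\le\theta$ outside $B(z_\beta,R)$. The implied constants in $O(\theta+\eta_1)$ depend only on $b$ and $a_*$, so we can make the errors smaller than $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm-1}]
(i) After adding samples with weight zero, we may assume that $m/m_*\to b<1$. Take $f$ from Proposition \ref{Prop-interp} with $a_\alpha\equiv1$, and put $W=1-f\in V$. We claim that for small $\eta$, the function $W$ is positive except at the points $x_\alpha$, where it vanishes. Outside the balls, $W\ge1-\sqrt b-\eta>0$.

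Along a minimizing geodesic from $x_\alpha$, let $g(s)$ be the value of $f-\kappa(x_\alpha,\cdot)$ at time $s$. Then $g(0)=g'(0)=0$, $|g'''|\le C$ and $|g|\le\eta$ on $[0,R]$. Taylor's formula at $s=\eta^{1/3}$ gives $|g''(0)|\le C\eta^{1/3}$. Treating $s\le\eta^{1/3}$ and $s>\eta^{1/3}$ separately, we obtain
\[
|g(s)|\le C\eta^{1/3}\min(s^2,1),\qquad0\le s\le R.
\]
By Lemma \ref{Lem-geo}(b), $1-\kappa\ge c\min(s^2,1)$ along the geodesic. As $C$ does not depend on $\eta$, the claim follows.

Write $W(x)=Y(x)^*AY(x)$. For any weights and any decomposition $\pi$ of $M$,
\[
\int W\,d\pi=\Tr AM=\sum_\alpha\tau_\alpha W(x_\alpha)=0.
\]
So $\pi$ is supported on the points $x_\alpha$. The matrices $Y_\alpha Y_\alpha^*$ are linearly independent, and hence $\pi=\sum\tau_\alpha\delta_{x_\alpha}$.

(ii) Adding a separable matrix preserves the interior of $\Sep$, so we may assume that $m/m_*\to b\in(1,\infty)$. By Proposition \ref{Prop-upper} with $a_\alpha\equiv1$, w.h.p.\ $\sum_\alpha W(x_\alpha)>0$ for every $W\in\cW$. Then $\sum_\alpha\tau_\alpha W(x_\alpha)>0$ for all positive weights. Every nonzero element of the dual cone is thus positive on $M$, so $M$ is an interior point of $\Sep$. For any unit product vector $Y$, the matrix $M-tYY^*$ is then separable for small $t>0$.
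\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm-2}]
We use \eqref{eq-dual}. For $s>0$, put $a(\tau)=\min(1,s\tau)$, $a_\alpha=a(\tau_\alpha)$ and $\sigma^2=\int a^2d\nu$. Suppose that $b\sigma^2\le1$. The function $f$ of Proposition \ref{Prop-interp} satisfies $f\le1+\eta$ and $\int f\,d\mu=o(1)$. Normalizing $1+\eta-f$ and taking $\eta$ small, we get
\[
\frac Nm\ls_-\le\int\tau(1-s\tau)_+d\nu+o(1)
\]
in probability. If $b\,\nu((0,\infty))\le1$, every $s$ is allowed. Letting $s\to\infty$ and using $\ls_-\ge0$ gives the limit $0$.

Otherwise, choose $s$ with $b\sigma^2=1$. Then $\sigma/\sqrt b=\int a^2d\nu$. Since $\tau_\alpha\ge a_\alpha/s$, Proposition \ref{Prop-upper} gives, in probability and uniformly in $W\in\cW$,
\[
\frac1m\sum_\alpha\tau_\alpha W(x_\alpha)\ge\frac1s\int(a-a^2)\,d\nu-o(1)=\int\tau(1-s\tau)_+d\nu-o(1).
\]
This identifies the lower edge.

By \eqref{eq-tau}, $\max\tau_\alpha\le D^{o(1)}$. Proposition \ref{Prop-upper} with $a_\alpha=\tau_\alpha$ therefore gives the required upper bound for $\ls_+$. For the lower bound, fix $T>0$ and take
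\[
a(\tau)=\min(\tau,T)\Big(b\int\min(\tau',T)^2d\nu(\tau')\Big)^{-1/2},
\]
so that $\sigma\sqrt b=1$. Since $a$ is bounded, $\kappa\ge-1/n$ and $n\to\infty$, the corresponding $f$ satisfies $f\ge-1-\eta$. Normalizing $1+\eta+f$ gives
\[
\frac Nm\ls_+\ge\int\tau\,d\nu+\int\tau a(\tau)\,d\nu-o(1)
\]
in probability. Let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Coro}]
We have $m/m_*\sim cL/N\to0$. The first claim follows from Theorem \ref{Thm-1}(i). The matrix $A$ in the proof of that theorem has $\Tr AM=0$ and $\Tr A>0$, and it is nonnegative on $\Sep$. So $M-tI\notin\Sep$ for every $t>0$.

If $m\ge N$, the vectors $Y_\alpha$ span $\bC^N$ almost surely. Indeed, the determinant of the first $N$ of them is a nonzero polynomial in the factors. Thus $M$ is positive definite. A partial transpose conjugates some of the factors $\y_\alpha^{(l)}$, which does not change their joint law, so the same argument applies to it.
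\end{proof}

\end{document}
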